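\documentclass{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the moment formulae for self-similar couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Fraser's formulae for the 1st and 2nd moments of the self-similar couplings of two self-similar measures on the unit interval. The rescaled difference $Z$ of the two coordinates has the same law as $\eps+cZ$, where $c$ is the contraction ratio and $\eps\in\{-1,0,1\}$ is an independent digit. Each formula then comes from taking the expectation of one elementary identity. The proof covers all of the original parameters, and also the extreme couplings and the case of equal marginals.
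\end{abstract}

\section{Introduction}

The Wasserstein distances compare two probability measures by minimising a moment of the distance between two points over all couplings of the measures. For singular measures such moments are rarely known exactly. Fraser \cite{fraser} found closed formulae for the 1st and 2nd moments of the \emph{self-similar} couplings of two self-similar measures, when these are generated by two non-overlapping maps of the interval with a common ratio. His formula for the 1st Wasserstein distance was extended to unequal ratios by Cipriano and Pollicott \cite{CP}, and to more maps, under an ordering condition on the weights, by Cipriano \cite{cipriano}. These extensions concern the minimum only, and we know of no proof of the moment formulae for the whole family besides the original one. The product coupling has its own literature, under the name of \emph{average distances} on fractals; see \cite{AEHO, BBCR, LRH}.

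In \cite{fraser} both formulae depend on a technical lemma, Lemma 3.1 there, which relates the integral of $x-y$ to that of $|x-y|$. It is proved by cutting the regions above and below the diagonal into infinitely many pieces, matching the pieces by translations and summing a series. The 2nd moment is then deduced from the lemma and the 1st moment. Our observation is that no such relation is needed. The integral of $x-y$ is the same for every coupling and can be found in one line. Once it is known, and the four maps of the product system are recorded by a single digit in $\{-1,0,1\}$, each moment solves its own linear equation. We use no infinite decomposition, no series and no estimate for the measure of overlaps, and neither formula is needed for the other.

The ingredients are not new. Applying self-similarity once, and using the constant sign of $x-y$ on the off-diagonal pieces, are steps in \cite[Section 3.2]{fraser}. The difference of the means is computed in \cite[Proposition 2.5]{fraser}, where it is used only to bound the Wasserstein distance from below. Reading polynomial moments off an affine equation in law is standard, both for perpetuities \cite{vervaat} and for self-similar measures \cite[Lemma 6.2]{CJ}. Our contribution is to combine these so that the technical lemma disappears. The only result we quote is the existence and uniqueness theorem which defines the measures.

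\subsection{Couplings and Wasserstein distances}

A \emph{coupling} of Borel probability measures $\mu$ and $\nu$ on $[0,1]$ is a Borel probability measure on $[0,1]^2$ whose first marginal is $\mu$ and whose second is $\nu$. For $\rho\geq 1$ one sets
\[
W_\rho(\mu,\nu) \ = \ \inf_\gamma \bigg(\int |x-y|^\rho \dd\gamma(x,y)\bigg)^{1/\rho},
\]
where $\gamma$ ranges over these couplings. The Cauchy--Schwarz inequality gives $W_1\leq W_2$.

\subsection{The self-similar measures and their couplings} \label{setting}

Let $T_1,\dots,T_n$ be contractions of a non-empty compact metric space and let $(w_k)$ be a probability vector. By Hutchinson's theorem \cite{hutchinson}, exactly one Borel probability measure $\nu$ satisfies $\nu=\sum_k w_k\,\nu\circ T_k^{-1}$. This \emph{invariant measure} is carried by the \emph{attractor}, the unique non-empty compact set $A$ with $A=\bigcup_k T_k(A)$. Zero weights are allowed, since the corresponding maps can be discarded when constructing $\nu$.

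As in \cite{fraser}, fix
\[
c\in(0,1/2], \qquad t_1\in[0,1-2c], \qquad t_2\in[t_1+c,1-c],
\]
and let $F$ be the attractor of the maps $S_i(x)=cx+t_i$, $i=1,2$, on $[0,1]$. For $p\in(0,1)$ write $\mu_p$ for the invariant measure with weights $(p,1-p)$. Given $p,q\in(0,1)$ and
\begin{equation} \label{range}
\max\{0,p+q-1\} \ \leq \ r \ \leq \ \min\{p,q\},
\end{equation}
the \emph{self-similar coupling} $\gamma_r$ is the invariant measure of the four maps $(x,y)\mapsto(S_i(x),S_j(y))$ on $[0,1]^2$ with weights
\[
w_{11}=r, \qquad w_{12}=p-r, \qquad w_{21}=q-r, \qquad w_{22}=1-p-q+r.
\]
It is carried by $F\times F$. Its marginals satisfy the equations defining $\mu_p$ and $\mu_q$, so by uniqueness it is a coupling of these two measures.

\section{Results}

\subsection{The first and second moments}

The following are the main results of \cite{fraser}, Theorems 2.1 and 2.3 there. They were stated for $p\neq q$ and with strict inequalities in (\ref{range}). Our proof needs neither restriction.

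\begin{thm} \label{first}
For all $p,q\in(0,1)$ and all $r$ satisfying \eqref{range},
\[
\int_{F\times F}|x-y|\dd\gamma_r(x,y) \ = \ \frac{t_2-t_1}{1-c}\ \frac{c(p-q)^2+(1-c)(p+q-2r)}{(1-c)+c(p+q-2r)}.
\]
\end{thm}

\begin{thm} \label{second}
For all $p,q\in(0,1)$ and all $r$ satisfying \eqref{range},
\[
\bigg(\int_{F\times F}|x-y|^2\dd\gamma_r(x,y)\bigg)^{1/2} \ = \ \frac{t_2-t_1}{1-c}\,\sqrt{\frac{2c(p-q)^2+(1-c)(p+q-2r)}{1+c}}.
\]
\end{thm}

Both are proved in Section \ref{proofs}. For example, $p=q=1/2$ and $r=1/4$ give two independent points. With $t_1=0$ and $t_2=1-c$, Theorem \ref{first} then returns the familiar average distances: $1/3$ for the unit interval ($c=1/2$) and $2/5$ for the middle third Cantor set ($c=1/3$).

\subsection{Consequences for Wasserstein distances}

Since the endpoint $r=\min\{p,q\}$ is allowed, Corollaries 2.6 and 2.7 of \cite{fraser} follow without a limiting argument.

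\begin{cor} \label{wass}
For all $p,q\in(0,1)$,
\[
\frac{t_2-t_1}{1-c}\,|p-q| \ = \ W_1(\mu_p,\mu_q) \ \leq \ W_2(\mu_p,\mu_q) \ \leq \ \frac{t_2-t_1}{1-c}\sqrt{\frac{2c(p-q)^2+(1-c)|p-q|}{1+c}}.
\]
\end{cor}

\begin{proof}
Take $r=\min\{p,q\}$, so that $p+q-2r=|p-q|$. Theorems \ref{first} and \ref{second} give the upper bounds for $W_1$ and $W_2$. Any coupling $\gamma$ has the same marginals as $\gamma_r$, and so, by (\ref{mean}) below,
\[
\int|x-y|\dd\gamma \ \geq \ \bigg|\int (x-y)\dd\gamma\bigg| \ = \ \bigg|\int (x-y)\dd\gamma_r\bigg| \ = \ \frac{t_2-t_1}{1-c}\,|p-q|. \qedhere
\]
\end{proof}

\section{Proofs} \label{proofs}

\subsection{An equation for the difference}

Let $(X,Y)$ have law $\gamma_r$ and, independently, choose a pair $(i,j)$ with probability $w_{ij}$. Put
\[
Z=\frac{X-Y}{t_2-t_1}, \qquad \eps=i-j, \qquad s=p+q-2r.
\]
The digit $\eps$ equals $1$ with probability $q-r$, equals $-1$ with probability $p-r$, and is $0$ otherwise. Hence $\E\eps=q-p$ and $\E\eps^2=s$.

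The definition of $\gamma_r$ says that $(S_i(X),S_j(Y))$ has the same law as $(X,Y)$. Since $S_i(X)-S_j(Y)=(t_2-t_1)(\eps+cZ)$, it follows that
\begin{equation} \label{law}
Z \ \text{ has the same law as } \ \eps+cZ.
\end{equation}
All of these variables are bounded. Taking means gives $\E Z=q-p+c\,\E Z$ and so, as $\eps$ and $Z$ are independent,
\begin{equation} \label{mean}
\E Z=\frac{q-p}{1-c} \qquad\text{and}\qquad \E(\eps Z)=\frac{(p-q)^2}{1-c}.
\end{equation}

\subsection{Proof of Theorem \ref{first}}

We have $|cZ|\leq 1$, because $|X-Y|\leq 1$ and $t_2-t_1\geq c$. Thus $|\eps+cZ|$ equals $1+c\eps Z$ if $\eps=\pm1$, and equals $c|Z|$ if $\eps=0$. In other words,
\begin{equation} \label{abs}
|\eps+cZ| \ = \ \eps^2+c\,\eps Z+c\,(1-\eps^2)\,|Z|.
\end{equation}
Taking expectations, and using (\ref{law}), (\ref{mean}) and independence,
\[
\E|Z| \ = \ s+\frac{c(p-q)^2}{1-c}+c(1-s)\,\E|Z|,
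\qquad\text{so}\qquad
\E|Z| \ = \ \frac{c(p-q)^2+(1-c)s}{(1-c)(1-c+cs)}.
\]
Multiplying by $t_2-t_1$ gives the theorem. \hfill\qed

\subsection{Proof of Theorem \ref{second}}

Taking expectations in $(\eps+cZ)^2=\eps^2+2c\,\eps Z+c^2Z^2$, and using (\ref{law}) and (\ref{mean}),
\[
\E Z^2 \ = \ s+\frac{2c(p-q)^2}{1-c}+c^2\,\E Z^2,
\qquad\text{so}\qquad
\E Z^2 \ = \ \frac{2c(p-q)^2+(1-c)s}{(1-c)^2(1+c)}.
\]
Taking the square root and multiplying by $t_2-t_1$ gives the theorem. \hfill\qed

\section{Discussion of the assumptions}

We close with what the argument says about some of the questions in \cite[Section 4]{fraser}. Nothing here is needed for the proofs above.

\medskip\noindent
\textbf{Overlaps:} Separation was used only for (\ref{abs}). Hence (\ref{law}), (\ref{mean}) and Theorem \ref{second} hold for every $c\in(0,1)$ and $0\leq t_1<t_2\leq 1-c$. So does Corollary \ref{wass}. To see this, assume by symmetry that $p\leq q$ and take $r=p$, so that $\eps\geq0$ almost surely. By (\ref{law}), the least point $z$ of the support of $Z$ satisfies $z\geq cz$. Thus $Z\geq 0$ almost surely and $\E|Z|=(q-p)/(1-c)$, which replaces the appeal to Theorem \ref{first}. This is the usual monotone coupling of the digits; compare \cite[Lemma 3.2]{cipriano} in the separated case. In particular, if $t_1=0$ and $t_2=1-c$ then $W_1(\mu_p,\mu_q)=|p-q|$ for all $c\in(0,1)$. The drop below this value for some $c>1/2$, conjectured in the arXiv version of \cite{fraser}, therefore does not occur. We obtain no formula for the 1st moment of a general $\gamma_r$ when $c>1/2$.

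\medskip\noindent
\textbf{Unequal ratios and more maps:} Let $S_1,\dots,S_N$ be similarities of $[0,1]$ into itself, with ratios $c_i\in(0,1)$, whose images have disjoint interiors. Let $\gamma$ be the invariant measure of the maps $(x,y)\mapsto(S_i(x),S_j(y))$ for any probability weights $w_{ij}$. Its barycentre $(\bar x,\bar y)$ is determined by the linear equations $\bar x=\sum_{i,j} w_{ij}S_i(\bar x)$ and $\bar y=\sum_{i,j} w_{ij}S_j(\bar y)$. For $i=j$ the function $|S_i(x)-S_j(y)|$ equals $c_i|x-y|$. For $i\neq j$ it is affine on $[0,1]^2$, because $S_i(x)-S_j(y)$ does not change sign, and so its integral is its value at the barycentre. Invariance now gives
\[
\int|x-y|\dd\gamma(x,y) \ = \ \frac{\sum_{i\neq j}w_{ij}\,|S_i(\bar x)-S_j(\bar y)|}{1-\sum_i w_{ii}\,c_i}.
\]
For product weights this is an average distance of the kind studied in \cite{AEHO}.

\medskip\noindent
\textbf{Higher moments:} In the setting of Section \ref{setting}, the two cases behind (\ref{abs}) give, for every integer $n\geq 1$,
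\[
|\eps+cZ|^n \ = \ \eps^2(1+c\,\eps Z)^n+c^n(1-\eps^2)|Z|^n.
\]
Taking expectations expresses $\E|Z|^n$ through $\E Z,\dots,\E Z^n$, and these are found recursively from (\ref{law}) by the binomial theorem. The argument does not evaluate non-integer moments, and it does not determine $W_2(\mu_p,\mu_q)$.

\end{document}
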